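# On the Intractability of Continuous Maximum Entropy Distributions: Regular Unitary Orbits That Are Not Adjoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leake and Vishnoi gave a polynomial time algorithm for maximum entropy distributions on adjoint orbits, and asked which other orbits admit one. We study the nearest candidates for the unitary group: orbits of two Hermitian $n\times n$ matrices $(F,F')$ under simultaneous conjugation, where $F$ has distinct eigenvalues. If $F'$ lies in the span of $I$ and $F$, the orbit is a copy of an adjoint orbit and its convex hull is a spectrahedron.

For *every* other $F'$ we prove that a face of the convex hull projects onto the complex cut polytope of order $n^{\Omega(1)}$. Hence, for large $n$, the hull has no semidefinite representation, and linear optimization is NP-hard on every polynomial-time computable sequence of such orbits. If the sequence is also polynomially conditioned, then maximum entropy distributions on it cannot be computed in polynomial time unless $\mathrm P=\mathrm{NP}$. This holds even at inverse polynomial accuracy and inverse polynomial distance from the boundary.

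## 1 Introduction

The orbits of a compact group are nonconvex sets, yet symmetry sometimes allows one to optimize and integrate over them exactly. The standard example is an adjoint orbit of $\mathrm U(n)$, that is, the set $\mathcal O(F)$ of Hermitian matrices with the same eigenvalues as $F$. Linear functions on it are maximized by sorting eigenvalues, and their exponentials are integrated by the Harish-Chandra formula [HC].

Leake and Vishnoi [LV2] turned these facts into an algorithm. Given a point $A$ at distance at least $\eta$ from the boundary of the convex hull of an adjoint orbit, it finds the maximum entropy distribution with mean $A$, to accuracy $\varepsilon$. The running time is polynomial in the input size, $1/\eta$ and $\log(1/\varepsilon)$. They ask whether the same can be done for other orbits.

**The problem.** We add one matrix and consider
$$\mathcal O(F,F')=\{(UFU^*,UF'U^*):U\in\mathrm U(n)\}.$$
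This is the orbit of $F+iF'$ in the complexified Lie algebra. We call the pair *regular* if $F$ has $n$ distinct eigenvalues, and *adjoint* if $F'$ is a real combination of $I$ and $F$. An adjoint pair gives an affine copy of $\mathcal O(F)$. Is any other regular orbit tractable?

**A special case.** Take $F=\operatorname{diag}(n,\dots,1)$ and $F'=\operatorname{diag}(1,0,\dots,0)$. The manifold and its invariant measure are then those of $\mathcal O(F)$. The only change is that we prescribe the mean of the top eigenprojection of the random matrix, as well as the mean of the matrix. Each constraint alone is handled by [LV1, LV2]. We show that together they are NP-hard.

**Our contribution.** We prove that no regular pair other than the adjoint ones escapes. Every regular non-adjoint orbit has a face of its hull that projects onto the hull of
$$\mathcal T_k=\{tt^*:t\in\mathbb C^k,\ |t_1|=\dots=|t_k|=1\},$$
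the *complex cut polytope*, provided $k\ge2$ and $n\ge32k^{12}$ (Theorem 3.1). The geometric and computational lower bounds in Theorems 3.2 and 3.3 follow from this. The one for maximum entropy needs polynomial conditioning, which holds for instance when $F$ is diagonal and all entries are integers of polynomial size.

The orbit is fixed in advance, so a reduction cannot encode anything in $F$ or $F'$. Four ingredients deal with this.

1. **Sliding windows (Section 4).** In the eigenbasis of $F$, either $F'$ has many nonzero entries, or it has a large block with a single nonzero column, or it is diagonal outside two corners.
2. **Singular members of the pencil (Section 4.2).** In the last case, a combination of $I,F,F'$ with a suitable kernel creates a rank-one block.
3. **An inverse eigenvalue problem (Section 4.3).** A rank-one block lets us confine an eigenvector to an isotropic subspace. There, a squared distance between two matrices becomes an affine function, and its minimizers project onto $\mathcal T_k$.
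4. **The Casimir operator (Section 5.3).** A maximum entropy algorithm is only guaranteed to work well inside the hull. An integration by parts shows that its own answers certify that our next query is well inside.

**Connection to orbitopes and earlier work.** Hulls of adjoint orbits are spectrahedra [SSS, KS]. Particular orbitopes in tensor representations are known to be intractable, such as separable states [Gur, Faw] and mixed-unitary channels [LW]. Optimizing *quadratic* functions over Grassmannians is NP-hard [LLY, TKLL]. Linear optimization over $\mathcal O(F,F')$ is the problem behind the $C$-numerical range, which has been approached by gradient flows [SDHG, LPS]. We know of no earlier lower bound that holds for each regular orbit separately.

The set $\mathcal T_k$ is a known source of hardness. Optimization over it is NP-hard [ZH], and its universality is a form of Kempe's theorem on linkages [KM, Kin]. We include proofs of the versions we need. Singh and Vishnoi [SV] earlier reduced counting to maximum entropy for discrete distributions.

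## 2 Preliminaries

We use the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^*Y)$ and its norm, summed over components for pairs. The submatrix of $X$ with rows $J'$ and columns $J$ is $X[J',J]$. Eigenvalues are listed in decreasing order. A *rational* matrix has entries in $\mathbb Q(i)$.

**Conditioning.** Let $\mathbf F=(F,F')$ be regular. In an orthonormal eigenbasis write $F=\operatorname{diag}(b_1>\dots>b_n)$ and $a_i=F'_{ii}$. The *test numbers* of $\mathbf F$ are, for distinct $i,j,l$,
$$b_i-b_j,\qquad |F'_{ij}|,\qquad (b_j-b_i)(a_l-a_i)-(b_l-b_i)(a_j-a_i).$$
The pair is adjoint exactly when all test numbers of the last two kinds vanish.

Let $\kappa\ge2$ be the least number that bounds $\|F\|$, $\|F'\|$ and $1/|z|$ for every nonzero test number $z$. If $F$ is diagonal and all entries are Gaussian integers, then $\kappa=\max(2,\|F\|,\|F'\|)$. We write $\mathrm{poly}$ for a positive quantity at most $(n\kappa)^c$, with $c$ an absolute constant.

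**Spectrahedral shadows.** A spectrahedral shadow is an affine image of the solution set of a linear matrix inequality. The class is closed under affine images. It is also closed under taking faces, because a face is the intersection of the set with an affine subspace. Scheiderer [Sch, Theorem 4.23] proved that some compact convex semialgebraic set is not a spectrahedral shadow.

**Facial steps.** We need a quantitative way of projecting a face.

**Definition 2.1.** For compact sets $\Omega,\Omega'$, write $\Omega\rightsquigarrow\Omega'$ if there are an affine map $\pi$ and an affine function $h$, both with linear part of norm at most $\mathrm{poly}$, such that

- $\operatorname{dist}(\pi(X),\Omega')^2\le h(X)$ for all $X\in\Omega$;
- every point of $\Omega'$ equals $\pi(X)$ for some $X\in\Omega$ with $h(X)=0$.

We call this a *step*. Since $h$ can be rescaled, a bound $\operatorname{dist}\le\mathrm{poly}\cdot\sqrt h$ suffices. For the same reason, a step composed with an affine map of norm at most $\mathrm{poly}$ is a step.

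**Lemma 2.2.** *Let $\Omega\rightsquigarrow\Omega'$. Then $\operatorname{hull}\Omega'$ is an affine image of a face of $\operatorname{hull}\Omega$. If $\ell$ is affine with linear part of norm at most $R$, and $\delta>0$, then $\tilde\ell=\ell\circ\pi-\frac{R^2}{4\delta}h$ satisfies*
$$\max_{\Omega'}\ell\le\max_\Omega\tilde\ell\le\max_{\Omega'}\ell+\delta .$$

*Proof.* We have $h\ge0$ on $\Omega$, and $\pi$ maps $\Omega\cap\{h=0\}$ onto $\Omega'$. This gives the face and the left inequality. The right inequality follows from $R\sqrt h-\frac{R^2}{4\delta}h\le\delta$. ∎

## 3 Framework and Results

### 3.1 Maximum entropy on the orbit of a pair

Let $\mu$ be the invariant probability measure on $\mathcal O(\mathbf F)$, and let $K=\operatorname{hull}\mathcal O(\mathbf F)$. A point is in the *$\eta$-interior* of $K$ if $K$ contains the ball of radius $\eta$ around it, taken within the affine hull of $K$. Put
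$$\mathcal E(Y)=\log\int e^{-\langle Y,X\rangle}d\mu(X),\qquad f_A(Y)=\langle Y,A\rangle+\mathcal E(Y).$$
For $A$ in the relative interior, the distribution with mean $A$ that is closest to $\mu$ in Kullback–Leibler divergence has density proportional to $e^{-\langle Y^\star,X\rangle}$, where $Y^\star$ minimizes $f_A$ [LV1, Theorem 4.1].

As in [LV2], the *maximum entropy problem* is the following. Given $\eta,\varepsilon>0$ and a rational $A$ in the $\eta$-interior of $K$, find $Y$ with $f_A(Y)\le\inf f_A+\varepsilon$.

### 3.2 Main results

**Theorem 3.1 (Structure).** *Let $k\ge2$ and $n\ge32k^{12}$. For every regular non-adjoint pair $\mathbf F$ of size $n$, a chain of at most four steps leads from $\mathcal O(\mathbf F)$ to $\mathcal T_k$. In particular, $\operatorname{hull}\mathcal T_k$ is an affine image of a face of $\operatorname{hull}\mathcal O(\mathbf F)$.*

The first consequence needs no assumption on complexity or conditioning.

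**Theorem 3.2 (Universality).** *For every nonempty compact convex semialgebraic set $S$ there is an $n(S)$ such that $S$ is an affine image of a face of $\operatorname{hull}\mathcal O(\mathbf F)$, for every regular non-adjoint pair of size $n\ge n(S)$.*

*Consequently there is an absolute constant $n_0$ such that, for regular pairs of size $n\ge n_0$, the hull is a spectrahedral shadow if and only if the pair is adjoint.*

By a *family* we mean a sequence of rational pairs $\mathbf F_n$, one of each sufficiently large size $n$, computable in time $n^{O(1)}$. It is *polynomially conditioned* if $\kappa(\mathbf F_n)\le n^{O(1)}$.

**Theorem 3.3 (Hardness).** *Fix any family of regular non-adjoint pairs.*

1. *It is NP-hard to compute the maximum of a given rational affine function on $\mathcal O(\mathbf F_n)$ within additive error $1/2$.*

*If the family is polynomially conditioned, the following also hold.*

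2. *It is NP-hard to compute $\mathcal E(Y)$ within additive error $1$, even when $\|Y\|\le n^{O(1)}$.*
3. *Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm solves the maximum entropy problem on $\mathcal O(\mathbf F_n)$ in time polynomial in $n$, $1/\eta$, $1/\varepsilon$ and the bit size of $A$.*

Part 2 rules out the counting oracle on which the ellipsoid framework of [LV1, LV2] relies. Part 3 rules out other approaches to the problem as well.

**Remark 3.4.** Some hypothesis on multiplicities is necessary. Suppose $F$ and $F'$ are supported on $r$ coordinates. Then deciding whether a linear function reaches a given value on the orbit amounts to solving $r^2+1$ real quadratic equations. For fixed $r$ this takes polynomial time [GP].

## 4 Proof of the Structure Theorem

We give the proof first, using four lemmas that are proved in the subsections.

Work in the eigenbasis of $F$, and multiply $F$ by an integer at most $\mathrm{poly}$ so that $b_i-b_{i+1}\ge1$ for all $i$. Put $L=k(k+2)$. Since $L\le2k^2$, we have $n\ge k^2L^5$. Three of the four cases below pass through the following object.

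**Definition 4.1.** Let $L\le m\le n$ and $k\le q\le n$. Let $f_1>\dots>f_{m-1}$ have consecutive gaps at least $1$. A *linked set* is a compact set of pairs $(H,C)$ with these properties.

- $H$ is an $m\times m$ Hermitian matrix with $\|H\|\le\mathrm{poly}$, and $C\in\mathbb C^{q\times m}$.
- The set is invariant under $(H,C)\mapsto(UHU^*,WCU^*)$ for $U\in\mathrm U(m)$ and $W\in\mathrm U(q)$.
- In each pair, $C=wx^*$ where $\|w\|\le1$, $x$ is a unit eigenvector of $H$, and $H$ has spectrum $f$ on $x^\perp$.
- Some pair has $\|w\|=1$.

By Lemma 4.4, two steps lead from any linked set to $\mathcal T_k$. So it suffices to reach either a linked set or $\mathcal T_k$ in at most two steps.

A *window* is an interval of $L$ consecutive indices. Consider the blocks $F'[J',J]$, where $J$ and $J'$ are disjoint windows and $J$ is to the left of $J'$.

**(1) Some of these blocks vanish and some do not.** Any two pairs of windows are connected by moves that shift one window by one place. Hence some move turns a zero block into a nonzero one.

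Since $F'$ is Hermitian, we may call the stationary window $J'$. Let $J$ be the union of the two positions of the moving window. Then $F'[J',J]$ has exactly one nonzero column, of norm $\omega\ge1/\mathrm{poly}$.

Apply Lemma 4.2 to a partition that contains $J$ and $J'$. Follow it by the map $(X,X')\mapsto(X[J,J],\,X'[J',J]/\omega)$. The image is a linked set.

**(2) None of the blocks vanishes.** Lemma 4.5 reaches $\mathcal T_k$ in two steps.

In the remaining cases all the blocks vanish. Suppose $i<j$, $i\le n-L$ and $j>L$, and put $c=\max(i,L)$. There is a window in $[1,c]$ containing $i$ and a window in $[c+1,n]$ containing $j$, so $F'_{ij}=0$. Thus $F'$ is the direct sum of two $L\times L$ corners and a diagonal matrix on $J_0=[L+1,n-L]$. Consider the points $(b_i,a_i)$ for $i\in J_0$. There are at least $4L$ of them, and their abscissas are distinct.

**(3) All the blocks vanish and these points are not collinear.** We claim that some line through two of the points has at least $L$ points strictly on one side, and at least $L$ points not on that side.

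Join the rightmost point to each of the others, and choose a line of median slope. Each closed side of it contains at least $2L$ points. If an open side contains at least $L$ points, we are done. Otherwise the line itself contains at least $2L+2$ points. Choose one that has at least $L$ of them on either side, and join it to a point off the line. This proves the claim.

Let the resulting line be $a=\alpha b+\beta$. Restrict the pair to $J_0$ by Lemma 4.2, and set $G=\pm(F'-\alpha F-\beta I)$, with the sign that is positive on the chosen side. The nonzero entries of this diagonal matrix are ratios of test numbers, so they have modulus at least $1/\mathrm{poly}$.

The number $\omega$ in Lemma 4.3 is the largest standard deviation of a distribution on the abscissas of the points on the line. This is half their range, so $\omega\ge1/2$. Lemma 4.3 gives a linked set.

**(4) All the blocks vanish and these points are collinear.** Subtract a combination of $I$ and $F$ from $F'$ so that $F'$ vanishes on $J_0$. Its nonzero entries still have modulus at least $1/\mathrm{poly}$. The pair is not adjoint, so one corner is nonzero. Replacing $F$ by $-F$ and reversing the indices if necessary, assume that it is the upper one.

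Let $i_0$ be the largest index such that $F'[J_1,J_1]\ne0$ for $J_1=[i_0,L]$. Restrict the pair to $J_1\cup J_0$ by Lemma 4.2. Choose the sign of $F'$ so that its largest eigenvalue is at least $1/\mathrm{poly}$. Put $c=b_{2L}$, so that $F-cI\succeq I$ on $\mathbb C^{J_1}$, and define
$$\frac1s=\max_{0\ne z\in\mathbb C^{J_1}}\frac{z^*F'z}{z^*(F-cI)z},\qquad G=cI-F+sF'.$$
Then $0<s\le\mathrm{poly}$.

On $\mathbb C^{J_1}$, the matrix $G$ is negative semidefinite and singular. On the hyperplane $z_{i_0}=0$ of this space the form $F'$ vanishes, so $z^*Gz\le-\|z\|^2$ there. By interlacing, the kernel of $G$ in $\mathbb C^{J_1}$ is spanned by one unit vector $v$, and the other eigenvalues there are at most $-1$. On $J_0$ we have $G=\operatorname{diag}(c-b_i)$.

Hence $\ker G=\operatorname{span}(v,e_{2L})$, and all nonzero eigenvalues of $G$ have modulus at least $1$. The positive eigenspace is spanned by the $e_i$ with $2L<i\le n-L$. Its dimension and codimension are both at least $L$.

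If $z$ is a unit vector in $\ker G$ and $\lambda=|v^*z|^2$, then
$$\|Fz-(z^*Fz)z\|^2=\lambda\|(F-cI)v\|^2-\lambda^2\big(v^*(F-cI)v\big)^2 .$$
At $\lambda=1/2$ this is at least $1/4$. So Lemma 4.3 again gives a linked set.

This constructs the chain in all cases. The statement about faces follows from Lemma 2.2, because the preimage of a face is a face, and a face of a face is a face. ∎

### 4.1 Restricting to block diagonal unitaries

We use two standard estimates. First, let $U:\mathbb C^p\to\mathbb C^n$ be an isometry, and let $\Pi$ be an orthogonal projection of rank at least $p$. Then there is an isometry $W$ into the range of $\Pi$ with
$$\|W-U\|^2\le2\|(I-\Pi)U\|^2.\tag{1}$$
Indeed, take for $W$ a polar factor of $\Pi U$. In terms of the singular values $\sigma_i\in[0,1]$ of $\Pi U$, the two sides are $2\sum(1-\sigma_i)$ and $2\sum(1-\sigma_i^2)$.

Second, let $G$ be Hermitian, with nonzero eigenvalues of modulus at least $\gamma$. Let $P_+$ and $P_-$ project onto its positive and negative eigenspaces. For every unitary $U$ and orthogonal projection $\Pi$,
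$$\operatorname{Tr}(GP_+)-\operatorname{Tr}(\Pi UGU^*)\ \ge\ \gamma\big(\|(I-\Pi)UP_+\|^2+\|\Pi UP_-\|^2\big),\tag{2}$$
and the left side vanishes when the right side does. Both facts follow on writing the left side as $\operatorname{Tr}((I-\Pi)UGP_+U^*)-\operatorname{Tr}(\Pi UGP_-U^*)$. If $G$ is a real combination of $I,F,F'$, the left side is an affine function of $U\mathbf FU^*$.

**Lemma 4.2.** *Partition $[1,n]$ into intervals, and let $\mathcal B$ be the corresponding group of block diagonal unitaries. Then $\mathcal O(\mathbf F)\rightsquigarrow\{W\mathbf FW^*:W\in\mathcal B\}$. In particular, $\mathcal O(\mathbf F)\rightsquigarrow\mathcal O(\mathbf F[J,J])$ for every interval $J$.*

*Proof.* For each right endpoint $c<n$ of an interval, apply (2) with $G=F-\frac12(b_c+b_{c+1})I$ and $\Pi=P_+$. Let $h$ be the sum of the left sides. It vanishes for $U\in\mathcal B$. In general it is at least half the squared norm of the part of $U$ outside the diagonal blocks.

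Applying (1) to each block of columns gives $W\in\mathcal B$ with $\|U-W\|^2\le4h$. Since $\|U\mathbf FU^*-W\mathbf FW^*\|\le2\|\mathbf F\|\,\|U-W\|$, we may take $\pi$ to be the identity. ∎

### 4.2 Singular members of the pencil

**Lemma 4.3.** *Let $(F,F')$ be a pair of size $n'\le n$ and norm at most $\mathrm{poly}$, where $F$ has eigenvalue gaps at least $1$. Let $G$ be a singular real combination of $I,F,F'$, with coefficients of modulus at most $\mathrm{poly}$ and nonzero eigenvalues of modulus at least $1/\mathrm{poly}$. Suppose that $P_+$ commutes with $F$, that $L\le\operatorname{rank}P_+\le n'-k-1$, and that*
$$\omega:=\max\{\|Fz-(z^*Fz)z\|:z\in\ker G,\ \|z\|=1\}\ge\tfrac12 .$$
*Then one step leads from $\mathcal O(F,F')$ to a linked set.*

*Proof.* Put $m=\operatorname{rank}P_++1$ and $q=n'-m$. Let $\Pi$ project onto the first $m$ coordinates. Let $h$ be the left side of (2), and let $\mathcal Z$ be the set of unitaries with $h=0$. Let $\pi(X,X')=(X_{11},X_{21}/\omega)$, where the blocks refer to $\mathbb C^m\oplus\mathbb C^q$.

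We have $U\in\mathcal Z$ exactly when $P_+\preceq U^*\Pi U\preceq I-P_-$. This means that $U^*\Pi U=P_++zz^*$ for a unit vector $z\in\ker G$, and every such $z$ occurs.

Let $X=UFU^*$ for such a $U$. Since $P_+$ commutes with $F$, the vector $x=Uz$ is an eigenvector of $X_{11}$. The remaining spectrum of $X_{11}$ is that of $F$ on the range of $P_+$. Moreover $X_{21}=wx^*$ with $w=U(Fz-(z^*Fz)z)$. The set $\mathcal Z$ is invariant under left multiplication by $\mathrm U(m)\times\mathrm U(q)$. So $\pi$ maps the zero set of $h$ onto a linked set.

For the error bound, let $U$ be any unitary, and let $\zeta^2$ be the bracket in (2). Apply (1) on the ranges of $P_+$ and $P_-$, with the projections $\Pi$ and $I-\Pi$ respectively. This gives a partial isometry $W$ with $\|W-U(P_++P_-)\|^2\le2\zeta^2$.

Let $P_0$ project onto $\ker G$. Then
$$\|W^*UP_0\|^2=\|(W-U(P_++P_-))^*UP_0\|^2\le2\zeta^2 .$$
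Apply (1) once more, on $\ker G$ and with the projection $I-WW^*$. This extends $W$ to an element of $\mathcal Z$ at squared distance at most $6\zeta^2\le\mathrm{poly}\cdot h$ from $U$. ∎

### 4.3 From a linked set to the cut polytope

**Lemma 4.4.** *Two steps lead from any linked set to $\mathcal T_k$.*

*Proof.* **A matrix with prescribed compressions.** Put $g_j=f_{jk}$ and $y_j=g_j-1$ for $1\le j\le k+1$, and put $y_0=g_1+1$. Since $k\ge2$,
$$y_0>g_1>y_1>\dots>g_{k+1}>y_{k+1},$$
with all consecutive gaps at least $1$.

Decompose $\mathbb C^m$ orthogonally as $S_0\oplus\dots\oplus S_{k+1}$, with $\dim S_i=k$ for $i\le k$. Then $\dim S_{k+1}\ge k$. Let $M$ act as $y_i$ on $S_i$. For a unit vector $x$ with components $x_i\in S_i$, let $M_x$ be the compression of $M$ to $x^\perp$.

By Cauchy interlacing, the $l$-th eigenvalue of $M_x$ does not depend on $x$ unless $l=jk$ with $1\le j\le k+1$. In that case it is a number $\nu_j\in[y_j,y_{j-1}]$. The classical identity $\det(t-M_x)=\det(t-M)\,x^*(t-M)^{-1}x$ (see [Gol]) becomes
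$$\sum_{i=0}^{k+1}\frac{\|x_i\|^2}{t-y_i}=\frac{\prod_{j=1}^{k+1}(t-\nu_j)}{\prod_{i=0}^{k+1}(t-y_i)} .$$
Thus the numbers $\|x_i\|^2$ determine $\nu$. Conversely, taking residues gives
$$\|x_i\|^2=r_i(\nu):=\prod_{1\le j\le i}\frac{\nu_j-y_i}{y_{j-1}-y_i}\ \prod_{i<j\le k+1}\frac{y_i-\nu_j}{y_i-y_j}.$$
The $r_i$ sum to $1$ for every $\nu$, by comparing leading terms as $t\to\infty$. Each factor lies in $[0,1]$ and is $1$-Lipschitz in $\nu_j$, so
$$|r_i(\nu)-r_i(g)|\le\|\nu-g\|_1.\tag{3}$$

Let $D=y_0-y_{k+1}$. At $\nu=g$, telescoping shows that the first product, if nonempty, is at least $(g_i-y_i)/(y_0-y_i)\ge1/D$. Likewise the second, if nonempty, is at least $(y_i-g_{i+1})/(y_i-y_{k+1})\ge1/D$. Hence $r_i(g)\ge\tau:=D^{-2}\ge1/\mathrm{poly}$.

**An isotropic subspace.** For $1\le j\le k$ write $y_j=\lambda_jy_0+(1-\lambda_j)y_{k+1}$. Let $d^j\in\mathbb R^{k+2}$ have entries $1$, $-\lambda_j$ and $\lambda_j-1$ in positions $j$, $0$ and $k+1$, and zeros elsewhere. Then $\sum_id^j_i=\sum_iy_id^j_i=0$.

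Let $\bar d$ be the average of the $d^j$. The entries of $d^j-\bar d$ lie in $[-1,1]$, so $p^j=r(g)+\tau(d^j-\bar d)$ is a probability vector. Choose orthonormal vectors $e_{i1},\dots,e_{ik}$ in each $S_i$. Let $V:\mathbb C^k\to\mathbb C^m$ be the isometry whose $j$-th column is $\sum_i\sqrt{p^j_i}\,e_{ij}$.

For a unit vector $\xi$ and $x=V\xi$,
$$\big(\|x_i\|^2\big)_i=r(g)+\tau\sum_{j=1}^k\big(|\xi_j|^2-\tfrac1k\big)d^j.\tag{4}$$
In particular, $x^*Mx$ equals the constant $c=\sum_iy_ir_i(g)$. Put $N=M-cI$, so that $x^*Nx=0$ on the range of $V$.

Our intermediate set is
$$\mathcal M=\big\{(\operatorname{Tr}(NH_0),\ \xi\xi^*)\big\},$$
where $\xi$ ranges over unit vectors, and $H_0$ ranges over Hermitian matrices that kill $V\xi$ and have spectrum $f$ on $(V\xi)^\perp$.

**First step.** Let $E:\mathbb C^q\to\mathbb C^k$ keep the first $k$ coordinates. On the linked set define
$$\pi(H,C)=(\operatorname{Tr}(NH),\ ECV),\qquad h_1=1-\operatorname{Re}\operatorname{Tr}(ECV).$$
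Let $C=wx^*$, and write $Ew=\rho\xi$ with $0\le\rho\le1$ and $\|\xi\|=1$. Then $h_1=1-\operatorname{Re}(\rho\,x^*V\xi)$, so $\|\rho V\xi-x\|^2\le2h_1$. It follows that $1-\rho\le\sqrt{2h_1}$ and $\|V\xi-x\|\le2\sqrt{2h_1}$. Hence $ECV=\rho\,\xi(V^*x)^*$ is within $3\sqrt{2h_1}$ of $\xi\xi^*$.

A special unitary map of a plane containing $x$ and $V\xi$ gives a unitary $U$ with $Ux=V\xi$ and $\|U-I\|=\sqrt2\,\|V\xi-x\|$. Then $UHU^*=H_0+\beta\,(V\xi)(V\xi)^*$ for a real $\beta$ and an $H_0$ as in the definition of $\mathcal M$. By isotropy, $\operatorname{Tr}(NUHU^*)=\operatorname{Tr}(NH_0)$. So $\pi(H,C)$ is within $\mathrm{poly}\cdot\sqrt{h_1}$ of $\mathcal M$.

Conversely, let $\xi$ and $H_0$ be given. Take a pair with $\|w\|=1$, and move it by $\mathrm U(m)\times\mathrm U(q)$ so that $x=V\xi$, $H=H_0+\beta xx^*$ and $w=E^*\xi$. It has $h_1=0$ and the required image.

**Second step.** Let $x=V\xi$ and $Q=I-xx^*$. Because $x^*Nx=0$, we have $\operatorname{Tr}(NQ)=\operatorname{Tr}N$ and $\|QNQ\|^2=\|N\|^2-2x^*N^2x$. Therefore
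$$\|H_0-QMQ\|^2=\sum_l(f_l-c)^2+2c\operatorname{Tr}N+\|N\|^2-2\operatorname{Tr}(NH_0)-2\operatorname{Tr}(V^*N^2V\,\xi\xi^*).$$
This is an affine function on $\mathcal M$.

By the Hoffman–Wielandt inequality, it is at least the squared distance between $f$ and the ordered spectrum of $M_x$. For each $\xi$, equality holds for some $H_0$. That squared distance is $c_0+\|\nu-g\|^2$, where the constant $c_0$ comes from the eigenvalues that do not depend on $x$.

Put $h_2=\|H_0-QMQ\|^2-c_0$, and let $\pi$ send a point of $\mathcal M$ to $k\xi\xi^*$. By (3) and coordinate $j$ of (4),
$$\tau\,\big||\xi_j|^2-\tfrac1k\big|\le\sqrt{(k+1)h_2}\qquad(1\le j\le k).$$
If $t_j$ is the phase of $\xi_j$, then $|\sqrt k\,\xi_j-t_j|\le\big|k|\xi_j|^2-1\big|$. So $k\xi\xi^*$ is within $\mathrm{poly}\cdot\sqrt{h_2}$ of $tt^*\in\mathcal T_k$.

Conversely, if $tt^*\in\mathcal T_k$ and $\xi=t/\sqrt k$, then (4) gives $\nu=g$. Some $H_0$ then has $h_2=0$. ∎

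### 4.4 The dense case

**Lemma 4.5.** *If $F'[J',J]\ne0$ for all disjoint windows $J,J'$, then two steps lead from $\mathcal O(\mathbf F)$ to $\mathcal T_k$.*

*Proof.* Let $\Gamma$ be the graph of nonzero off-diagonal entries of $F'$. We find a subdivided clique in it by a standard greedy argument.

Cut $[1,k^2L^5]$ into consecutive windows. Let $S$ be the union of the first $kL$, so that $|S|=kL^2$. More than $\binom{|S|}2$ windows remain. Each of them has an edge to each of the first $kL$ windows, and so contains a vertex with at least $k$ neighbours in $S$.

Process these vertices in turn. Assign each one to a pair of its neighbours in $S$ that has not yet been assigned a vertex. There are too few pairs, so this fails at some vertex. That vertex has neighbours $u_1,\dots,u_k\in S$ all of whose pairs are assigned. Thus for $i<j$ we have distinct vertices $w_{ij}\notin S$ adjacent to both $u_i$ and $u_j$.

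Apply Lemma 4.2 with singleton intervals, and divide by the nonzero entries of $F'$. This is a step to the set of vectors $(t_u\bar t_v)_{uv\in\Gamma}$ with all $|t_u|=1$.

On this set, let $\pi$ give the Hermitian matrix with unit diagonal and entries $t_{u_i}\bar t_{w_{ij}}$ for $i<j$. Its squared distance from $(t_{u_i}\bar t_{u_j})_{i,j}\in\mathcal T_k$ is the affine function
$$h=4\sum_{i<j}\big(1-\operatorname{Re}\,t_{u_j}\bar t_{w_{ij}}\big).$$
Taking $t_{w_{ij}}=t_{u_j}$ yields every point of $\mathcal T_k$ with $h=0$. ∎

## 5 Lower Bounds via the Complex Cut Polytope

### 5.1 Universality

*Proof of Theorem 3.2.* We follow Kempe's linkage construction [KM, Kin]. Call a set *drawable* if it is a complex-affine image of the set of solutions, with all coordinates of modulus one, of a system of complex-affine equations.

Circles are drawable. So are closed discs, since every point of the unit disc is an average of two points of the unit circle. The class is closed under products, affine sections and affine images. We may therefore introduce auxiliary variables that range over discs, and require affine expressions in them to lie on given circles or in given discs.

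For $z$ in a small disc around $1$, the circles $|u|=\sqrt2$ and $|u-z|=1$ meet in two points $u_\pm$, one in each of the discs $|u-(1\pm i)|\le1/2$. These points satisfy $u_++u_-=z+1/\bar z$. So the graph of $\iota(z)=1/\bar z$ over that small disc is drawable. This is Peaucellier's inversor.

A small complex number $x$ is real exactly when $|\iota(1+ix)-\frac12|=\frac12$. For small real $x$,
$$x^2=1-\iota\Big(\tfrac12\iota(1+x)+\tfrac12\iota(1-x)\Big).$$
After rescaling, the graph of squaring is drawable over arbitrarily large real intervals. Products are differences of squares, so the zero set of any real polynomial in any cube is drawable.

By the finiteness theorem [BCR, Theorem 2.7.2], the closed semialgebraic set $S$ can be written as $\bigcup_i\bigcap_j\{p_{ij}\ge0\}$ with finitely many polynomials. It is thus a projection of the zero set of $\prod_i\sum_j(p_{ij}(x)-s_{ij}^2)^2$ in a large cube. Hence $S$ is drawable.

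Homogenize its equations with one more unimodular variable $t_0$. They become $Bt=0$ for a matrix $B$ and $t\in\mathbb C^k$, where we may assume $k\ge2$. The coordinates of $S$ are affine in the entries $t_j\bar t_0$ of $tt^*$. So the face of $\operatorname{hull}\mathcal T_k$ on which $\langle B^*B,\cdot\rangle$ vanishes maps onto $\operatorname{hull}S=S$. Theorem 3.1 gives the first claim, with $n(S)=32k^{12}$.

For the second claim, take $n_0=n(S)$ where $S$ is Scheiderer's example. Then regular non-adjoint pairs do not give spectrahedral shadows. Adjoint pairs give spectrahedra [SSS, KS]. ∎

### 5.2 Linear optimization

The next proposition implies part 1 of Theorem 3.3, since 3-colouring is NP-complete.

**Proposition 5.1.** *Suppose we are given a graph with $k\ge2$ vertices and edges in total, and a rational regular non-adjoint pair $\mathbf F$ of size $n\ge32k^{12}$. In polynomial time one can compute a rational affine function $\ell$, with linear part of norm at most $\mathrm{poly}$, whose maximum on $\mathcal O(\mathbf F)$ is at least $2$ if the graph is 3-colourable and at most $0$ otherwise.*

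*Proof.* Index the coordinates of $t$ by the vertices and edges, and put
$$\Phi(tt^*)=\sum_{e=uv}|t_u+t_v+t_e|^2 .$$
This is linear on $\mathcal T_k$. A colouring by cube roots of unity gives $\Phi=0$.

Conversely, suppose $\Phi\le1/(4k^2)$. Let $\theta\in[0,\pi]$ be the angle between $t_u$ and $t_v$ along an edge. Then $|2\cos(\theta/2)-1|\le1/(2k)$. By concavity of the cosine, $|\theta-2\pi/3|\le\pi/(3k)$.

In each component, rotate so that one vertex has value $1$. Following paths shows that every vertex is within angle $(k-1)\pi/(3k)$ of a cube root of unity. Adjacent vertices are at angle at least $(2k-1)\pi/(3k)$, so they are near different roots. The graph is therefore 3-colourable.

Hence the maximum of $3-20k^2\Phi$ on $\mathcal T_k$ is $3$ in the colourable case and at most $-2$ otherwise. Pull this function back along the chain of Theorem 3.1, using Lemma 2.2 with $\delta=1/4$. There are at most four steps, so the norm stays at most $\mathrm{poly}$. The maximum is now at least $3$ or at most $-1$. Rounding the coefficients so that values on the orbit change by at most $1$ gives $\ell$.

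It remains to check that the chain can be computed. Let $s$ be the bit size of $\mathbf F$, and let $\chi$ be the characteristic polynomial of $F$. The spectral projections of $F$ are $P_i=\operatorname{adj}(b_iI-F)/\chi'(b_i)$. We have $a_i=\operatorname{Tr}(P_iF')$ and $|F'_{ij}|^2=\operatorname{Tr}(P_iF'P_jF')$.

So the square of a test number is a rational function of at most three roots of $\chi$, with degree and coefficient length $s^{O(1)}$. It is therefore algebraic, of degree at most $n^3$ and logarithmic height $s^{O(1)}$. By Liouville's inequality it is either zero or at least $2^{-s^{O(1)}}$. Thus $\log\kappa\le s^{O(1)}$, and the signs of all test numbers can be found numerically in polynomial time.

These signs determine the case in Section 4, along with the windows, line or subdivided clique used in it. The coefficients of the steps are obtained from eigenvalues and eigenvectors by arithmetic, square roots and maximizing one quadratic on $[0,1]$. All divisors have modulus at least $1/\mathrm{poly}$. So the coefficients can be computed to polynomially many bits in polynomial time. ∎

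### 5.3 The counting oracle and maximum entropy

We now assume $\kappa\le n^{O(1)}$. Translate $F$ and $F'$ to be traceless, and scale them by a rational factor so that $1/2\le\|\mathbf F\|\le1$. This changes all parameters by polynomial factors. Then $K$ lies in the unit ball of the space $\mathcal H$ of traceless Hermitian pairs, which has dimension $d=2(n^2-1)$. We take $Y\in\mathcal H$ throughout.

Let $\bar X(Y)$ be the mean of the distribution with density proportional to $e^{-\langle Y,X\rangle}$.

**Lemma 5.2.** *There is a $\varrho$ with $1/\mathrm{poly}\le\varrho\le1$ such that the following hold.*

- *(a) $K$ contains the ball of radius $\varrho$ around $0$ in $\mathcal H$.*
- *(b) For $0<\sigma\le1$ and $B\in K$, we have $\mathcal E(Y)\ge-\langle Y,B\rangle-\sigma\|Y\|-d\log(3/\sigma)$.*
- *(c) If $R\ge1$ and $\|Y\|\le R$, then $\bar X(Y)$ is in the $\varrho/(3R^2)$-interior of $K$.*
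- *(d) We have $\|A-\bar X(Y)\|^2\le2\,(f_A(Y)-\inf f_A)$.*

*Proof.* (a) Let $G=\alpha F+\alpha'F'$. Some test number of the second or third kind is nonzero. Evaluating it with $G$ in place of $F'$ multiplies its modulus by $|\alpha'|$, so $|\alpha'|\le\mathrm{poly}\cdot\|G\|$. The difference $G_{11}-G_{22}$ then gives $|\alpha|\le\mathrm{poly}\cdot\|G\|$. So the Gram matrix of $(F_1,F_2)=(F,F')$ has least eigenvalue $\lambda\ge1/\mathrm{poly}$.

For a unit $Z\in\mathcal H$, the function $\phi=\langle Z,X\rangle$ has mean zero under $\mu$, and $|\phi|\le1$. By Schur orthogonality,
$$\int\phi^2d\mu=\frac1{n^2-1}\sum_{i,j=1}^2\langle Z_i,Z_j\rangle\langle F_i,F_j\rangle\ge\frac\lambda{n^2}.$$
Hence $\max\phi\ge\frac12\int|\phi|\,d\mu\ge\lambda/(2n^2)$, which proves (a).

(b) This is the balancedness argument of [LV1, LV2]. A maximal $\sigma$-separated subset of the orbit has at most $(3/\sigma)^d$ points, and the $\sigma$-balls around them cover the orbit. All $\sigma$-balls centred on the orbit have the same measure, which is therefore at least $(\sigma/3)^d$. Integrate over the one centred at a minimizer of $\langle Y,\cdot\rangle$.

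(c) Let $T_a$ be an orthonormal basis of the skew-Hermitian matrices. Let $\partial_a$ be differentiation along $X\mapsto e^{sT_a}Xe^{-sT_a}$. The Casimir operator $\Delta=\sum_a\partial_a^2$ is symmetric with respect to $\mu$.

We have $\sum_aT_a^2=-nI$, and $\sum_aT_aXT_a=0$ for traceless $X$. So $\Delta$ multiplies linear functions on $\mathcal H$ by $-2n$. Also $|\langle Y,[T,X]\rangle|\le2R\|T\|$ on the orbit. The probability density $p\propto e^{-\langle Y,X\rangle}$ therefore satisfies
$$\Delta p=\Big(2n\langle Y,X\rangle+\sum_a\langle Y,[T_a,X]\rangle^2\Big)p\le(2nR+4R^2)\,p.$$

Fix $Z\in\mathcal H$. Let $u=\max_K\langle Z,\cdot\rangle$ and $g=u-\langle Z,X\rangle\ge0$. Then $\Delta g=2n(u-g)$. With $\bar g=\int gp\,d\mu$,
$$2n(u-\bar g)=\int p\,\Delta g\,d\mu=\int g\,\Delta p\,d\mu\le(2nR+4R^2)\,\bar g .$$
As $n\ge2$, this gives $\bar g\ge u/(3R^2)$. Since $Z$ was arbitrary, $\bar X(Y)\in(1-\frac1{3R^2})K$. Now use (a).

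(d) The gradient of $f_A$ is $A-\bar X(Y)$. Its Hessian is a covariance matrix, of operator norm at most $1$. A gradient step of size one therefore decreases $f_A$ by at least $\frac12\|A-\bar X(Y)\|^2$. ∎

*Proof of Theorem 3.3, parts 2 and 3.* Rescaling Proposition 5.1 gives rational $C\in\mathcal H$, $s$ and $\delta$, with $\|C\|\le1$ and $1/\mathrm{poly}\le\delta\le1$. For $u=\max_K\langle C,\cdot\rangle$, it is NP-hard to distinguish $u\ge s+2\delta$ from $u\le s$.

Take $\varrho$ rational, put $\sigma=\delta\varrho/3$, and choose an integer $R\le\mathrm{poly}$ with $\sigma R\ge1+d\log(3/\sigma)$.

By (b), $Ru-2\sigma R\le\mathcal E(-RC)\le Ru$. The values in the two cases thus differ by at least $2(\delta-\sigma)R\ge4$. This proves part 2.

For part 3, suppose the algorithm exists. We always call it with $\eta=\varrho/(9R^2)$ and $\varepsilon=\eta^2/2$.

*A separation routine.* Given a rational $A\in\mathcal H$ with $\|A\|\le\mathrm{poly}$, we either certify that $A\in K$, or find a unit vector $Z$ with
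$$\langle Z,B-A\rangle\ge\sigma\quad\text{for all }B\in(1-\delta)K.\tag{5}$$
Take polynomially many equally spaced points $A_0=0,A_1,\dots,A_r=A$, at spacing at most $\eta$. Query them in order, and stop at the first answer of norm greater than $R$.

Every query lies in the $\eta$-interior. For $A_0$ this is (a). If the answer $Y$ at $A_j$ has norm at most $R$, then $\bar X(Y)$ is in the $3\eta$-interior by (c), and $\|A_j-\bar X(Y)\|\le\eta$ by (d). So $A_{j+1}$ is in the $\eta$-interior. In particular, if we never stop, then $A\in K$.

Suppose we stop at $A_j$ with answer $Y$, and put $Z=Y/\|Y\|$. We have $f_{A_j}(Y)\le f_{A_j}(0)+\varepsilon\le1$. By (b) and the choice of $R$, this gives $\langle Z,B-A_j\rangle\ge-2\sigma$ for all $B\in K$.

If $B\in(1-\delta)K$, then $B-3\sigma Z\in K$ by (a). Hence $\langle Z,B-A_j\rangle\ge\sigma$. Taking $B=0$ shows that $\langle Z,A_j\rangle<0$, so $\langle Z,A\rangle\le\langle Z,A_j\rangle$. This proves (5).

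*Deciding the instance.* We run the perceptron algorithm, starting from $A=0$. In each round:

- If $\langle C,A\rangle\le s$, put $Z=C$.
- Otherwise call the routine. Accept if it certifies $A\in K$, and take its $Z$ if it does not.
- Replace $A$ by $A+\sigma Z$, rounded to a fixed rational grid with error at most $\sigma^2/6$.

Reject after $\lceil2/\sigma^2\rceil+1$ rounds. The total time is polynomial.

If $u\le s$, we never accept. If $u\ge s+2\delta$, there is a $B\in(1-\delta)K$ with $\langle C,B\rangle\ge s+\delta$. Every round that does not accept then has $\langle Z,B-A\rangle\ge\sigma$ and $\|Z\|\le1$. Such a round decreases $\|A-B\|^2$ by at least $\sigma^2$ before rounding, and by at least $\sigma^2/2$ after. Initially $\|A-B\|^2\le1$, so we accept. Thus the algorithm would imply $\mathrm P=\mathrm{NP}$. ∎

## 6 Applications

### 6.1 A second statistic on an adjoint orbit

Let $F_n$ be a diagonal matrix with distinct integer entries of polynomial size, computable in polynomial time. Let $F_n'$ be either $F_n^2$ or the projection onto the top eigenvector of $F_n$. For $n\ge3$ this is a regular, non-adjoint, polynomially conditioned family.

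So the maximum entropy problem on $\mathcal O(F_n)$, which [LV2] solves when $\mathbb E[X]$ is prescribed, becomes NP-hard when $\mathbb E[X^2]$ is prescribed too. The same holds for the mean of the top eigenprojection.

### 6.2 Matrices with distinct eigenvalues

Let $C=C_1+iC_2$ have $n$ distinct eigenvalues, with $C_1,C_2$ Hermitian. The discriminant of the characteristic polynomial of $C_1+tC_2$ has degree less than $n^2$ in $t$, and it is nonzero at $t=i$. So $(C_1+tC_2,\,C_2)$ is regular for some integer $0\le t\le n^2$.

The orbit of this pair is linearly isomorphic to the unitary similarity orbit of $C$. The pair is adjoint exactly when $C$ is *essentially Hermitian*, that is, $C=\alpha I+\beta H$ with $\alpha,\beta\in\mathbb C$ and $H$ Hermitian.

**Corollary 6.1.** *Let $C$ be an $n\times n$ matrix with distinct eigenvalues, where $n\ge n_0$. The hull of its unitary similarity orbit is a spectrahedral shadow if and only if $C$ is essentially Hermitian.*

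*Moreover, let $C_n$ be any polynomial-time computable sequence of rational $n\times n$ matrices with distinct eigenvalues, none essentially Hermitian. Then it is NP-hard, given $Y$, to compute $\min_U\|Y-UC_nU^*\|^2$ within additive error $1$.*

*Proof.* The squared distance equals $\|Y\|^2+\|C_n\|^2-2\max_U\langle Y,UC_nU^*\rangle$. Apply Theorem 3.2 and part 1 of Theorem 3.3. ∎

Three distinct points of a circle are never collinear. So the corollary separates the group from its Lie algebra: for $n\ge n_0$, no conjugacy class of $\mathrm U(n)$ with distinct eigenvalues has a semidefinite representable hull.

### 6.3 The Jordan block

Let $J$ be the nilpotent Jordan block of size $n$, and put $F=J+J^*$ and $F'=i(J-J^*)$. The eigenvalues of $F$ are $2\cos\theta_j$ with $\theta_j=j\pi/(n+1)$. Its real unit eigenvectors $u_j$ satisfy $|u_j(1)|=|u_j(n)|=\sqrt{2/(n+1)}\,\sin\theta_j$.

In this eigenbasis $F'$ has zero diagonal. In the standard basis, $[F,F']=\pm2i\,(e_1e_1^*-e_ne_n^*)$. So each $|(b_j-b_l)F'_{jl}|$ is either $0$ or $4|u_j(1)u_l(1)|$. The family is therefore polynomially conditioned, and all parts of Theorem 3.3 apply to the unitary orbit of $J$.

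### 6.4 Other orbits

Theorem 3.1 and the first part of Theorem 3.2 extend, by projection, to tuples of Hermitian matrices whose real span contains a regular non-adjoint pair. We have not treated pencils in which every member has a repeated eigenvalue, nor groups other than $\mathrm U(n)$. We also do not know whether polynomial conditioning can be dropped from part 3 of Theorem 3.3 when the running time must be polynomial in $\log(1/\varepsilon)$.
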